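# A Phase Transition for the Tail σ-Field of Recursive Predictive Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $(X_n)$ take values in a Borel subset $S$ of a Polish space and have predictive distributions $a_n=(1-\gamma_n)a_{n-1}+\gamma_n\delta_{X_n}$, where $a_0$ is not a point mass and the constants $\gamma_n\in(0,1)$ are square summable. Then $a_n$ converges to a random probability measure $\mu$. We ask whether $\mu$ generates the tail σ-field $\mathcal T$ of $(X_n)$, as it does under exchangeability. Put $Q_n=\prod_{i\le n}(1-\gamma_i)$. We prove that $\mathcal T$ determines the entire sequence if and only if $\sum_nQ_n^2=\infty$ and the numbers $\gamma_n/Q_n$ have distinct subset sums. If $\gamma_n\sim cn^{-b}$, we prove that $\mu$ never determines the sequence, and that $\mathcal T=\sigma(\mu)$ when $S$ is finite and $\sum_nQ_n^2<\infty$, or when $S$ is arbitrary and $\sum_nQ_n<\infty$. Thus, for finite $S$ and $\gamma_n=c/(n+1)$ with $c\in(0,2)$ rational, the remote future reveals only $\mu$ if $c>1/2$, and it reveals every observation if $c\le1/2$. The results extend to updates by a regular conditional distribution.

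**Keywords:** conditional identity in distribution; coupling; predictive distribution; tail σ-field; time-dependent Pólya urn

**MSC:** 60F20; 60G25; 60G09; 60G30; 62F15

## 1. Introduction

Fix a probability space $(\Omega,\mathcal A,P)$ and a Borel subset $S$ of a Polish space. Write $\mathcal B$ for the Borel σ-field of $S$ and $\mathcal P$ for the set of probability measures on $\mathcal B$. Relations between sub-σ-fields of $\mathcal A$ are understood up to null sets. For a sequence $X=(X_1,X_2,\dots)$ with values in $S$, put

$$\mathcal F_n=\sigma(X_1,\dots,X_n),\qquad a_n=P(X_{n+1}\in\cdot\mid\mathcal F_n),\qquad \mathcal T=\bigcap_n\sigma(X_k:k>n).$$

We study the sequences of Berti, Dreassi, Pratelli and Rigo [1], defined by

$$a_0=\nu,\qquad a_n=(1-\gamma_n)\,a_{n-1}+\gamma_n\,\alpha(X_n).\tag{1}$$

Here the *gains* $\gamma_n\in(0,1)$ are constants, and $\alpha:S\to\mathcal P$ is a regular conditional distribution for $\nu$ given a σ-field $\mathcal G\subset\mathcal B$. The basic case is $\alpha(x)=\delta_x$, written $\alpha=\delta$. We assume throughout that

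$$\sum_n\gamma_n^2<\infty\quad\text{and}\quad\alpha\text{ is not }\nu\text{-a.s. constant}.\tag{2}$$

Such a sequence is conditionally identically distributed (c.i.d.) [1]. Hence there is a random probability measure $\mu$ such that, for each bounded Borel $f$, both $\int f\,da_n$ and $n^{-1}\sum_{i\le n}f(X_i)$ converge a.s. to $\int f\,d\mu$; see [2]. Berti, Pratelli and Rigo [3] proved a central limit theorem for $a_n-\mu$. Their $q_{n-1}$ is our $1-\gamma_n$, and their theorem applies in particular when

$$n^b\gamma_n\to c\qquad\text{for some }b>1/2\text{ and }c>0.\tag{3}$$

They also remark that $\mu$ can be regarded as a parameter of $X$, though a less decisive one than for exchangeable data.

The parameter of an exchangeable sequence contains everything that can be learned from the remote future, since $\mathcal T=\sigma(\mu)$. This suggests the following question.

*Under (1), does the remote future know anything besides $\mu$?*

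Call $\xi_n=\alpha(X_n)$ the *type* of $X_n$, and let $\mathcal E=\sigma(\xi_1,\xi_2,\dots)$. If $\alpha=\delta$, then $\mathcal E$ is the σ-field of the whole sequence. By Lemma 1 below,

$$\sigma(\mu)\subset\mathcal T\subset\mathcal E.$$

We show that both extremes occur, for very ordinary gains. Define

$$Q_0=1,\qquad Q_n=\prod_{i=1}^n(1-\gamma_i),\qquad w_n=\frac{\gamma_n}{Q_n}=\frac1{Q_n}-\frac1{Q_{n-1}}.$$

Say that $(w_n)$ has *distinct subset sums* if $J\mapsto\sum_{i\in J}w_i$ is injective on finite sets of indices. Our first result needs no assumption beyond (1)–(2):

$$\mathcal T=\mathcal E\iff\sum_nQ_n^2=\infty\ \text{ and }(w_n)\text{ has distinct subset sums}.\tag{4}$$

Under (3), we also prove that $\sigma(\mu)\ne\mathcal E$, and that

$$\mathcal T=\sigma(\mu)\quad\text{if }\sum_nQ_n^2<\infty\text{ and }\alpha\text{ has finite range, or if }\sum_nQ_n<\infty.\tag{5}$$

Some comments may help to place these statements.

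(i) Let $S$ be finite, $\alpha=\delta$ and $\gamma_n=c/(n+1)$, with $c\in(0,2)$ rational. The value $c=1$ gives a Dirichlet sequence. By Example 1, $\mathcal T=\sigma(\mu)$ for $c>1/2$. For $c\le1/2$, any number of initial observations can be erased and then recovered exactly from the remaining ones. The central limit theorem of [3] does not see this transition, for it holds with rate $\sqrt n$ for every $c$.

(ii) Two cases are not settled. The first is that of infinitely many types with $\sum Q_n^2<\infty=\sum Q_n$. Under (3), this requires $b=1$ and $1/2\le c\le1$. If $\alpha=\delta$, statement (5) still applies there to $(f(X_n))$ for every finite-valued $f$. The second is that of $\sum Q_n^2=\infty$ with coinciding subset sums. There we only identify $\mathcal T$ as the tail σ-field of $(a_n)$.

(iii) A change in the early data moves the $k$-th predictive distribution by a multiple of $Q_k$. The series $\sum Q_k^2$ is therefore the one suggested by Kakutani's theorem [4] and its predictable version [5]. The threshold $c=1/2$ is also familiar from stochastic approximation [6]. These considerations indicate when the past can be detected, but they do not identify $\mathcal T$ when it cannot. For that, we smooth the current predictive distribution on a scale the future cannot detect, and then run Lindeberg's replacement argument in total variation.

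(iv) Some regularity of the gains is needed in (5). Theorem 2 gives a version of (5) that covers all gains $\gamma_n=O(n^{-b})$ with $b>1/2$. Example 3 shows that it fails for some gains $\gamma_n=O(n^{-1/2}\log n)$ that satisfy every hypothesis of [3].

(v) In predictive approaches to Bayesian inference, such as [7], the limit $\mu$ is taken as the object of inference. Statement (5) gives conditions under which every long-run feature of the data is a function of this object. Statement (4) shows that this can fail completely, although $X$ is asymptotically exchangeable.

(vi) For exchangeable sequences, $\mathcal T=\sigma(\mu)$ is classical [8]. Boundaries of the ordinary Pólya urn and of related chains are computed in [9,10]. It is already noted in ([2] Remark 2.7) that the exchangeable description of invariant events does not extend to all c.i.d. laws. The example there is an a.s. convergent real sequence, which is not of the form (1). With two colours, (1) is Pemantle's time-dependent urn [11], and [11,12] study the atoms of its limit and the disappearance of a colour. We are not aware of earlier results on the tail σ-field of (1) outside the exchangeable case.

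## 2. Preliminaries

We write $\|\cdot\|$ for total variation distance (the supremum over events) and set

$$v_n=\sum_{k>n}\gamma_k^2,\qquad\gamma_n^*=\sup_{k>n}\gamma_k,\qquad r_n=\sum_{k\ge n}(Q_k/Q_n)^2.$$

If $\sum Q_n^2<\infty$, then $1-1/r_n=\sum_{k>n}Q_k^2\big/\sum_{k\ge n}Q_k^2$. The product of these ratios is $0$, so $\sum1/r_n=\infty$. In this case,

$$\liminf_nu_nr_n=0\quad\text{for every summable sequence }u_n\ge0.\tag{6}$$

The first lemma removes the kernel.

**Lemma 1.** *The sequence $(\xi_n)$ satisfies (1) on the space $\mathcal P$, with initial law $\nu\circ\alpha^{-1}$ and kernel $\delta$. Its predictive distributions $\tilde a_n$ and their limit $\tilde\mu$ satisfy $\sigma(\tilde a_n)=\sigma(a_n)$ and $\sigma(\tilde\mu)=\sigma(\mu)$. Its tail σ-field is $\mathcal T$.*

**Proof.** For Borel $C\subset\mathcal P$, the set $\alpha^{-1}C$ agrees $\nu$-a.s. with a member of $\mathcal G$. Hence $\alpha(x)(\alpha^{-1}C)=1_C(\alpha(x))$ for $\nu$-almost all $x$. Using a countable generating algebra, we get $\alpha(x)\circ\alpha^{-1}=\delta_{\alpha(x)}$ for $\nu$-almost all $x$. Each $X_n$ has law $\nu$, so a.s.

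$$\tilde a_n:=a_n\circ\alpha^{-1}=Q_n\Big(\nu\circ\alpha^{-1}+\sum_{i\le n}w_i\delta_{\xi_i}\Big),\qquad a_n(A\cap\alpha^{-1}C)=\int_C\lambda(A)\,\tilde a_n(d\lambda).$$

The first formula gives the recursion for $(\xi_n)$. The two formulas show that $a_n$ and $\tilde a_n$ determine each other, and so do their limits.

The second formula also says that $X_{n+1}$ has law $\xi_{n+1}$ given $\mathcal F_n$ and $\xi_{n+1}$. Therefore, given $\mathcal E$, the $X_n$ are independent with laws $\xi_n$. For $T\in\mathcal T$, Kolmogorov's zero-one law yields $1_T=P(T\mid\mathcal E)$ a.s., and the right side is a function of $(\xi_k:k>n)$ for each $n$. The opposite inclusion of tail σ-fields is obvious. □

*In all the proofs below we may thus assume that $\alpha=\delta$ and that $\nu$ is not a point mass.*

For $a\in\mathcal P$, let $P_{n,a}$ be the law of $(X_k:k>n)$ when the recursion starts from $a_n=a$, and let $E_{n,a}$ be the corresponding expectation. The predictive distributions are then

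$$a_k=\frac{Q_k}{Q_n}\,a+Q_k\sum_{i=n+1}^kw_i\delta_{X_i},\qquad k\ge n.\tag{7}$$

The conditional law of the future given $\mathcal F_n$ is $P_{n,a_n}$.

We represent tail events by Borel sets of sequences that are unaffected by changes of finitely many coordinates. We represent $\mu$ by the weak limit of the empirical measures, with a fixed value where this limit does not exist. Both are then defined under every $P_{n,a}$.

For $x\in S$, the process $a_k\{x\}$ is a martingale whose next increment has conditional variance $\gamma_{k+1}^2a_k\{x\}(1-a_k\{x\})$. Summing these variances and using Doob's inequality gives

$$E_{n,a}(\mu\{x\}-a\{x\})^2\le a\{x\}v_n,\qquad P_{n,a}\Big(\sup_k|a_k\{x\}-a\{x\}|>\eta\Big)\le\frac{a\{x\}v_n}{\eta^2}.\tag{8}$$

The next two lemmas compare different starting points.

**Lemma 2.** *Suppose $\sum Q_n^2<\infty$. Let $a,a'\in\mathcal P$ agree outside a finite set $F$, and let $a\{x\}\ge2\eta>0$ for $x\in F$. Then*

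$$\|P_{n,a}-P_{n,a'}\|\le\Big(\frac{2r_n}\eta\sum_{x\in F}(a\{x\}-a'\{x\})^2\Big)^{1/2}+\frac{v_n}{\eta^2}.$$

**Proof.** Compute $a_k$ and $a'_k$ by (7) from the same observations, so that $a'_k-a_k=(Q_k/Q_n)(a'-a)$. Let $\tau$ be the first $k$ with $a_k\{x\}<\eta$ for some $x\in F$. By (8), $P_{n,a}(\tau<\infty)\le v_n/\eta^2$.

Let $\tilde P$ be the law that predicts with $a'_k$ for $k<\tau$ and with $a_k$ afterwards. Relative entropy is bounded by the $\chi^2$-divergence. By the chain rule, the relative entropy of $\tilde P$ with respect to $P_{n,a}$ is therefore at most

$$R=\frac{r_n}\eta\sum_{x\in F}(a\{x\}-a'\{x\})^2.$$

Pinsker's inequality gives $\|\tilde P-P_{n,a}\|\le\sqrt{R/2}$. Moreover,

$$\|\tilde P-P_{n,a'}\|\le\tilde P(\tau<\infty)\le\sqrt{R/2}+v_n/\eta^2.$$

Adding the two bounds proves the lemma. □

**Lemma 3.** *Suppose $\gamma_n=O(v_n^{1/2+2\kappa})$ for some $\kappa\in(0,1/4]$, and fix $\eta>0$. There is a constant $C$ with the following property for all large $n$. If $x\neq y$ and $a,a'\in\mathcal P$ satisfy*

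$$a-a'=\Delta(\delta_x-\delta_y),\qquad0\le\Delta\le v_n^{1/2+\kappa},\qquad\min(a\{y\},a'\{x\})\ge2\eta,$$

*then $P_{n,a}$ and $P_{n,a'}$ can be coupled so that their limits $\mu$ and $\mu'$ differ with probability at most $Cv_n^\kappa$.*

**Proof.** As in the usual couplings of random walks [13], we make the difference fluctuate until it is small. The construction preserves $a_k-a'_k=\Delta_k(\delta_x-\delta_y)$ with $\Delta_k\ge0$.

Let $\tau$ be the first $k$ with $\min(a_k\{y\},a'_k\{x\})<\eta$. Put $\rho_k=\eta$ if $k<\tau$ and $\Delta_k\ge2\gamma_{k+1}$, and $\rho_k=0$ otherwise. Given the past, let $(X_{k+1},X'_{k+1})$ equal $(x,y)$ with probability $\Delta_k+\rho_k$ and $(y,x)$ with probability $\rho_k$. Put the remaining mass on the diagonal, according to the nonnegative measure $a_k-(\Delta_k+\rho_k)\delta_x-\rho_k\delta_y$. The marginals are $a_k$ and $a'_k$, and

$$\Delta_{k+1}=(1-\gamma_{k+1})\Delta_k+\gamma_{k+1}\zeta_{k+1},$$

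where $\zeta_{k+1}=1,-1,0$ in the three cases. For large $n$, $(\Delta_k)$ is a nonnegative martingale. Its next increment is at most $2\gamma_{k+1}$ in absolute value and has conditional variance at least $2\rho_k\gamma_{k+1}^2$. By (8), $P(\tau<\infty)\le2v_n/\eta^2$.

Let $u_j=2^{-j}v_n$, and let $n_j$ be the first $k\ge n$ with $v_k\le u_j$. Since $\gamma_k^2/v_k\to0$, for large $n$ we have $v_{n_j}-v_{n_{j+1}}\ge u_j/4$ for all $j\ge0$. For a suitable constant $C_0$ and large $n$, we also have

$$2\gamma_k\le\ell_j:=C_0u_j^{1/2+2\kappa}\le u_j^{1/2}\qquad\text{for all }k>n_j.$$

Let $A_j=\{\Delta_{n_j}\le u_j^{1/2+\kappa}\}$, so that $A_0$ holds. Condition on a history up to time $n_j$ for which $A_j$ holds and $\tau>n_j$. Let $\sigma$ be the minimum of $\tau$, $n_{j+1}$ and the first $k\ge n_j$ with $\Delta_k\notin(\ell_j,u_j^{1/2})$. Then $\Delta_\sigma\le2u_j^{1/2}$ and $E\Delta_\sigma\le u_j^{1/2+\kappa}$, while $\rho_k=\eta$ for $n_j\le k<\sigma$. Hence

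$$P(\Delta_\sigma\ge u_j^{1/2})\le u_j^\kappa,\qquad\frac{\eta u_j}2\,P(\sigma=n_{j+1})\le E\Delta_\sigma^2\le2u_j^{1+\kappa}.$$

If $\Delta_\sigma\le\ell_j$, Markov's inequality bounds the conditional probability of $A_{j+1}^c$ by $\ell_j/u_{j+1}^{1/2+\kappa}\le2C_0u_j^\kappa$. Altogether,

$$P(A_j\setminus A_{j+1},\ \tau=\infty)\le(1+4/\eta+2C_0)\,u_j^\kappa.$$

Summing over $j$ shows that $\bigcap_jA_j$ has probability at least $1-Cv_n^\kappa$. On this event $\Delta_{n_j}\to0$, so $\mu=\mu'$ a.s. □

To apply these lemmas when $\nu$ may have no atoms, we use histories with just two values. For a nonempty proper subset $J$ of $\{1,\dots,n\}$ and $x\ne y$, consider the history that has $x$ at the positions in $J$ and $y$ elsewhere. Let $a^J_{x,y}$ be the resulting value of $a_n$.

**Lemma 4.** *(a) Suppose $(X_1,\dots,X_n)$ is a.s. a measurable function of $V$, where $V$ is a measurable function of $(X_k:k>n)$. For any two distinct $J,J'$ as above, there are $x\ne y$ such that the laws of $V$ under $P_{n,a^J_{x,y}}$ and $P_{n,a^{J'}_{x,y}}$ are mutually singular.*

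*(b) There is $\eta>0$ such that, for all large $n$, one can choose $J,J'$ with the following properties for all $x\ne y$: both $a^J_{x,y}$ and $a^{J'}_{x,y}$ give mass at least $2\eta$ to each of $x$ and $y$, and $a^J_{x,y}-a^{J'}_{x,y}=\gamma_n(\delta_x-\delta_y)$.*

**Proof.** (a) Let $\pi$ be the restriction of $\nu\times\nu$ to $\{x\ne y\}$, which is a nonzero measure. We have $a_k\ge Q_k\nu$ and $a_k\ge Q_kw_i\delta_{X_i}$ for $i\le k$. Hence the law of $(X_1,\dots,X_n)$ dominates a positive multiple of the image of $\pi$ under the map from $(x,y)$ to the history defined by $J$. The same holds for $J'$. For $\pi$-almost all $(x,y)$, the given function of $V$ therefore returns the correct history a.s. under each of the two laws. The two histories are different.

(b) Take $J=J'\cup\{n\}$ with $J'\subset\{1,\dots,n-1\}$. If $\inf Q_n>0$, the choice $J'=\{1\}$ works. Otherwise, $\sum_{i<n}Q_nw_i=1-Q_n-\gamma_n\to1$. Also $\max_{i\le n}Q_nw_i\to0$, because $Q_n\to0$, $Q_nw_i\le\gamma_i$ and $\gamma_i\to0$. Assign each $i<n$ in turn to the lighter of two groups, and let $J'$ be one of them. The sum of $Q_nw_i$ over either group tends to $1/2$. □

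For the last lemma, let $S=\{0,1,\dots,d\}$ with $d\geq1$. Identify $a\in\mathcal P$ with the point $(a\{1\},\dots,a\{d\})$ of the simplex $\Lambda\subset\mathbb R^d$, and put $\Sigma(a)=\operatorname{diag}(a)-aa^{\mathsf T}$. Fix a compact set $D$ in the interior of $\Lambda$. Fix also a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ near $D$ and has compact support in the interior of $\Lambda$. For $a\in D$, let $\phi_{a,t}$ be the Gaussian density with mean $a$ and covariance $t\Sigma(a)$, and let $f_{a,t}=\chi\phi_{a,t}$.

**Lemma 5.** *There is $C=C(D,\chi)$ such that*

$$\Big|\int f_{a,s^2}(y)\,E_{n,y}h(a_N)\,dy-\int f_{a,s^2+v_n-v_N}(y)\,h(y)\,dy\Big|\le C\Big(\frac{\gamma_n^*}s+\sqrt{v_n}\Big)$$

*whenever $a\in D$, $N>n$, $v_n\le1$, $\gamma_n^*\le s\le1/2$, and $h:\Lambda\to[-1,1]$ is Borel.*

**Proof.** Let $e_0=0$, let $e_1,\dots,e_d$ be the standard basis, and write $y_0=1-\sum_{i=1}^dy_i$. One step with gain $\gamma$ has transition operator

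$$K_\gamma h(y)=\sum_{x=0}^dy_x\,h\big(y+\gamma(e_x-y)\big).$$

For smooth $f$ supported in the interior of $\Lambda$, we have $\int fK_\gamma h=\int hK_\gamma^*f$, where

$$K_\gamma^*f(z)=(1-\gamma)^{-d}\sum_{x=0}^df^{(x)}\Big(\frac{z-\gamma e_x}{1-\gamma}\Big),\qquad f^{(x)}(y)=y_xf(y).$$

This function is smooth in $(\gamma,z)$ for $0\le\gamma\le1/2$ and vanishes for $z\notin\Lambda$. By the chain rule, its third derivative in $\gamma$ has $L^1$ norm at most $C\sum_{l\le3}\|\nabla^lf\|_1$.

Note that $\sum_xy_x(e_x-y)=0$ and $\sum_xy_x(e_x-y)(e_x-y)^{\mathsf T}=\Sigma(y)$. Testing against smooth $h$ thus shows that the first two derivatives at $\gamma=0$ are $0$ and $2L^*f$, where $L^*f=\frac12\sum_{i,j}\partial_i\partial_j(\Sigma_{ij}f)$. Taylor's formula gives

$$\|K_\gamma^*f-f-\gamma^2L^*f\|_1\le C\gamma^3\sum_{l\le3}\|\nabla^lf\|_1.\tag{9}$$

Drop the index $a$. The matrices $\Sigma(a)$ are uniformly positive definite on $D$, so scaling gives

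$$\int|y-a|^j\,|\nabla^l\phi_t(y)|\,dy\le Ct^{(j-l)/2}\qquad(j\le2,\ l\le4).\tag{10}$$

Moreover, $\partial_tf_t=\frac12\chi\sum_{i,j}\Sigma_{ij}(a)\partial_i\partial_j\phi_t$. Hence $L^*f_t-\partial_tf_t$ is the sum of

$$\tfrac12\chi\sum_{i,j}\big(\Sigma_{ij}(y)-\Sigma_{ij}(a)\big)\partial_i\partial_j\phi_t$$

and of terms with bounded coefficients and at most one derivative of $\phi_t$. For $t\le2$, (10) yields $\|L^*f_t-\partial_tf_t\|_1\le Ct^{-1/2}$. It also yields $\|\partial_t^2f_t\|_1\le Ct^{-2}$ for all $t>0$. Together with (9), these bounds give

$$\|K_\gamma^*f_t-f_{t+\gamma^2}\|_1\le C\big(\gamma^3t^{-3/2}+\gamma^2t^{-1/2}\big)\qquad(\gamma\le1/2,\ \gamma^2\le t\le2).\tag{11}$$

Now put $t_k=s^2+v_n-v_k$ and $h_k(y)=E_{k,y}h(a_N)$, so that $h_{k-1}=K_{\gamma_k}h_k$. We must bound $|\int f_{t_n}h_n-\int f_{t_N}h_N|$. Telescope and apply (11). Since $\gamma_k^2=t_k-t_{k-1}\le t_{k-1}$, the result is at most

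$$C\sum_{k>n}\gamma_k^2\big(\gamma_n^*t_{k-1}^{-3/2}+t_{k-1}^{-1/2}\big)\le C'\int_{s^2}^{s^2+v_n}\big(\gamma_n^*t^{-3/2}+t^{-1/2}\big)\,dt\le2C'\Big(\frac{\gamma_n^*}s+\sqrt{v_n}\Big).\qquad\square$$

## 3. Main Results

We begin with the case in which the future remembers the past.

**Theorem 1.** *Assume (1)–(2).*

*(a) If $\sum Q_n^2=\infty$, then $a_n$ is a.s. a function of $(X_k:k>n)$ for every $n$, and $\mathcal T$ is the tail σ-field of $(a_n)$.*

*(b) $\mathcal T=\mathcal E$ if and only if $\sum Q_n^2=\infty$ and $(w_n)$ has distinct subset sums.*

*(c) If $\gamma_n=O(v_n^\beta)$ for some $\beta>1/2$, and in particular under (3), then $\sigma(\mu)\ne\mathcal E$.*

**Proof.** (a) We recover $a_n$ by least squares. Fix $n$ and $A\in\mathcal B$. For $k\ge n$, put

$$Y_k=1_A(X_{k+1})-Q_k\sum_{i=n+1}^kw_i1_A(X_i),\qquad B_k=\sum_{l=n}^kQ_l^2.$$

By (7), $Y_k=Q_ka_n(A)/Q_n+\zeta_k$, where the $\zeta_k=1_A(X_{k+1})-a_k(A)$ are bounded martingale differences. Since $\sum_kQ_k^2/B_k^2<\infty$, the series $\sum_kQ_k\zeta_k/B_k$ converges a.s. As $B_k\to\infty$, Kronecker's lemma gives

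$$a_n(A)=\lim_N\frac{Q_n}{B_N}\sum_{k=n}^NQ_kY_k\quad\text{a.s.}$$

The right side depends only on $(X_k:k>n)$. Conversely, $X_{k+1}$ is determined by $a_k$ and $a_{k+1}$. Thus $\sigma(X_k:k>n)=\sigma(a_k:k\ge n)$ for each $n$.

(b) Suppose both conditions hold. For each $A\in\mathcal B$, the number

$$a_n(A)/Q_n-\nu(A)=\sum_{i\le n}w_i1_A(X_i)$$

determines $1_A(X_1),\dots,1_A(X_n)$. By (a), $\sigma(X_k:k>n)=\mathcal E$ for every $n$, so $\mathcal T=\mathcal E$.

Conversely, suppose $\mathcal T=\mathcal E$. Then Lemma 4(a) applies, for each $n$, with $V=(X_k:k>n)$. If distinct sets $J,J'$ had equal sums, we would have $a^J_{x,y}=a^{J'}_{x,y}$ for $n>\max(J\cup J')$, contradicting singularity.

If $\sum Q_n^2<\infty$, take $J,J'$ from Lemma 4(b). By Lemma 2, the two laws of $V$ are at distance at most

$$2\gamma_n\sqrt{r_n/\eta}+v_n/\eta^2$$

for all $x\ne y$. By (2) and (6), this is less than $1$ for infinitely many $n$. This again contradicts singularity.

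(c) The hypothesis of Lemma 3 holds for some $\kappa$, and $\gamma_n\le v_n^{1/2+\kappa}$ for large $n$. For the histories of Lemma 4(b), the two laws of $\mu$ are therefore at distance at most $Cv_n^\kappa<1$ when $n$ is large. By Lemma 4(a), $\mu$ does not determine $(X_1,\dots,X_n)$.

Under (3), $v_n$ is of order $n^{1-2b}$, so one can take $\beta=b/(2b-1)>1/2$. □

We turn to the other side of the transition. Let $H$ be the event that the sequence $(\xi_n)$ takes finitely many values and that each value taken infinitely often has a positive limiting frequency.

**Theorem 2.** *Assume (1)–(2) and*

$$\sum_nQ_n^2<\infty,\qquad\sum_n(\gamma_n^*)^2<\infty.$$

*Then, for each $T\in\mathcal T$, there is a Borel function $g$ on $\mathcal P$ such that $1_T=g(\mu)$ a.s. on $H$.*

The second condition holds whenever the gains are nonincreasing, or are $O(n^{-b})$ with $b>1/2$.

**Proof.** The main step is the following.

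**Claim:** If $S$ is finite, the conclusion holds on the event that $\mu\{x\}>0$ for all $x\in S$.

**Proof of the Claim:** Use the notation of Lemma 5, and put

$$s_n=(\gamma_n^*)^{1/2}r_n^{-1/4},\qquad\varepsilon_n=(\gamma_n^*)^{1/2}r_n^{1/4}+\sqrt{v_n}.$$

By (6), $\varepsilon_n\to0$ along an infinite set $I$ of indices, which we choose so that $\varepsilon_n\le1/2$ on $I$. Since $r_n\ge1$,

$$s_n\le s_n\sqrt{r_n}=\gamma_n^*/s_n\le\varepsilon_n.$$

Thus Lemma 5 applies with $s=s_n$ for $n\in I$. Below, $n\in I$, $a\in D$, and $C$ depends only on $D$ and $\chi$.

Let $Z$ be a tail function with $|Z|\le1$, and put $h_k(y)=E_{k,y}Z$. Lemma 2 with $F=S$ gives

$$|h_n(y)-h_n(a)|\le C\big(\sqrt{r_n}\,|y-a|+v_n\big)\qquad\text{for all }y\in\Lambda.$$

By (10), $\int|y-a|f_{a,s_n^2}(y)\,dy\le Cs_n$ and $1-\int f_{a,s_n^2}\le Cs_n^2$. Hence

$$\Big|h_n(a)-\int f_{a,s_n^2}\,h_n\Big|\le C\varepsilon_n.$$

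As $Z$ is a tail function, $h_n(y)=E_{n,y}h_N(a_N)$ for every $N>n$. Lemma 5 now gives

$$\Big|h_n(a)-\int f_{a,s_n^2+v_n-v_N}\,h_N\Big|\le C\varepsilon_n.$$

Let $g:\Lambda\to[-1,1]$ be a Borel version of the weak-* limit in $L^\infty(\Lambda)$ of a subsequence of $(h_N)$. It does not depend on $n$, $a$ or $D$. Since $t\mapsto f_{a,t}$ is continuous in $L^1$, letting $N\to\infty$ along this subsequence yields

$$\Big|E_{n,a}Z-\int f_{a,s_n^2+v_n}\,g\Big|\le C\varepsilon_n.\tag{12}$$

First apply this to $Z=\psi(\mu)$, with $\psi$ continuous and $|\psi|\le1$. By (8), $h_N\to\psi$ pointwise, so

$$\Big|E_{n,a}\psi(\mu)-\int f_{a,s_n^2+v_n}\,\psi\Big|\le C\varepsilon_n.\tag{13}$$

The variation norm of a signed measure on $\Lambda$ is determined by continuous functions. Hence (13) holds for every Borel $\psi$ with $|\psi|\le1$.

Next apply (12) to $Z=1_T$, and use the resulting $g$ as $\psi$ in (13). This gives

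$$\big|P(T\mid\mathcal F_n)-E\{g(\mu)\mid\mathcal F_n\}\big|\le2C\varepsilon_n\quad\text{a.s. on }\{a_n\in D\}.$$

Let $n\to\infty$ in $I$. By martingale convergence, $1_T=g(\mu)$ a.s. on the event that $\mu$ lies in the interior of $D$. Countably many such interiors cover the interior of $\Lambda$, which proves the Claim.

We now return to a general $S$. Suppose first that $\sum Q_n=\infty$. Since $a_n\ge Q_n\nu$, the conditional Borel–Cantelli lemma shows that every set of positive $\nu$-measure is a.s. visited infinitely often. If $\nu$ does not have finite support, then $P(H)=0$. Otherwise, replace $S$ by that support. Then $H$ is a.s. the event in the Claim, and we are done.

Suppose next that $\sum Q_n<\infty$. For a nonempty finite $F\subset S$, let $P^F=P_{0,u}$, where $u$ is uniform on $F$. Choose refining finite partitions that generate the Borel σ-field of $\mathcal P$, and let $C_j(\lambda)$ be the cell of the $j$-th partition containing $\lambda$. If $\lambda$ has finite support $F$, define

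$$g(\lambda)=\limsup_jP^F\big(T\mid\mu\in C_j(\lambda)\big),$$

with $0/0=0$. Put $g=0$ elsewhere. This function is Borel, because the uniform law on the finite support of $\lambda$ is a Borel function of $\lambda$. Consider the tail event

$$B_F=\{\operatorname{supp}\mu=F,\ 1_T\ne g(\mu)\}.$$

By the Claim and martingale convergence, $P^F(B_F)=0$. (This is trivial if $F$ is a singleton.)

Fix $n$, $F$ and $a\in\mathcal P$. Let $a'$ be a value that $a_n$ takes with positive probability under $P^F$. Then $a'$ has support $F$ and $P_{n,a'}(B_F)=0$. Compute $a_k$ and $a'_k$ by (7) from the same observations, and define

$$G_\eta=\{X_{k+1}\in F\text{ and }a'_k\{x\}\ge\eta\text{ for all }k\ge n,\ x\in F\}.$$

On every initial segment of a sequence in $G_\eta$, the likelihood ratio satisfies

$$\prod_k\frac{a_k\{X_{k+1}\}}{a'_k\{X_{k+1}\}}\le M:=\prod_{k\ge n}\Big(1+\frac{Q_k}{\eta Q_n}\Big)<\infty.$$

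Thus $P_{n,a}(B\cap G_\eta)\le MP_{n,a'}(B)$ for cylinder sets $B$, and hence for all Borel sets $B$. In particular, $P_{n,a}(B_F\cap G_\eta)=0$.

For $x\in F$, the numbers $a'_k\{x\}$ are positive. They converge $P_{n,a}$-a.s. to $\mu\{x\}$, since they differ from $a_k\{x\}$ by at most $Q_k/Q_n$. Letting $\eta\downarrow0$, we obtain

$$P_{n,a}\big(B_F\cap\{X_k\in F\text{ for all }k>n\}\big)=0.\tag{14}$$

On $H$, the set $F=\operatorname{supp}\mu$ is finite, and for some $n$ we have $F\subset\{X_1,\dots,X_n\}$ and $X_k\in F$ for all $k>n$. Given $\mathcal F_n$, there are only finitely many candidates for $F$. Applying (14) to each of them and summing over $n$ gives $P(H\cap\{1_T\ne g(\mu)\})=0$. □

For the gains (3), the event $H$ can be removed.

**Theorem 3.** *Assume (1)–(3). Suppose that $\sum Q_n<\infty$, or that $\sum Q_n^2<\infty$ and $\alpha$ has finite range. Then $\mathcal T=\sigma(\mu)$.*

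*In particular, this holds for every $\alpha$ if $b<1$, or if $b=1$ and $c>1$. It holds for every $\alpha$ with finite range if $b=1$ and $c>1/2$.*

**Proof.** By Theorem 2, it suffices to prove $P(H)=1$. The conditional probability of a new value at time $n+1$ is at most $Q_n$. Under either hypothesis, only finitely many values therefore appear, a.s.

Fix $m$ and put $p_k=a_k\{X_m\}$ for $k\ge m$. By the strong law for martingale differences, the limit $p_\infty$ of this martingale is a.s. the limiting frequency of the value $X_m$. It remains to show that

$$A=\{p_\infty=0\text{ and }X_k=X_m\text{ infinitely often}\}$$

is null. By (8) and the Cauchy–Schwarz inequality, $P(p_\infty>0\mid\mathcal F_k)\ge p_k/(p_k+v_k)$. Lévy's zero-one law then gives

$$p_k/v_k\to0\quad\text{a.s. on }\{p_\infty=0\};\tag{15}$$

compare ([12] Proposition 2.3). If $b\ge1$, then $\inf_k\gamma_k/v_k>0$. Since $p_k\ge\gamma_k$ whenever $X_k=X_m$, (15) gives $P(A)=0$.

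Let $b<1$. For some $c'>0$, we have $Q_l/Q_k\le\exp\{-c'(l^{1-b}-k^{1-b})\}$ for $l\ge k\geq1$. Hence $\sum_{l\ge k}Q_l/Q_k=O(k^b)$. If $k$ is large and $p_k\le\gamma_{k+1}$, the conditional probability that $X_m$ never appears again is

$$\prod_{l\ge k}\Big(1-\frac{p_kQ_l}{Q_k}\Big)\ge\exp\Big\{-2\gamma_{k+1}\sum_{l\ge k}\frac{Q_l}{Q_k}\Big\},$$

which is bounded away from $0$. By Lévy's law and (15), $A$ is a.s. contained in the increasing union of the events

$$A_n=\{\gamma_{k+1}<p_k\le v_k\text{ for all }k\ge n\},\qquad n\ge m.$$

If $\gamma_{k+1}<p_k\le1/2$, then $p_{k+1}\le2p_k$, and Taylor's formula gives

$$E(\sqrt{p_{k+1}}\mid\mathcal F_k)\le\sqrt{p_k}-\frac{\gamma_{k+1}^2p_k(1-p_k)}{8(2p_k)^{3/2}}\le\sqrt{p_k}-\frac{\gamma_{k+1}^2}{46\sqrt{p_k}}.$$

Take $n$ with $v_n\le1/2$, and sum this inequality from $n$ up to the first time the condition defining $A_n$ fails. On $A_n$, we have $\sum_{k\ge n}\gamma_{k+1}^2/\sqrt{p_k}\ge\sqrt{v_n}$. Therefore, for $m\le l\le n$,

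$$P(A_l\mid\mathcal F_n)\le P(A_n\mid\mathcal F_n)\le46\sqrt{p_n/v_n}.$$

Almost surely on $A_l$, the left side tends to $1$ as $n\to\infty$, while the right side tends to $0$ by (15). So $P(A_l)=0$ for all $l$, and $P(A)=0$.

The particular cases follow because $Q_n$ decays faster than any power if $b<1$, and $Q_n=n^{-c+o(1)}$ if $b=1$. □

We finish with three examples. The first two verify the arithmetic condition for familiar gains.

**Example 1.** Let $\gamma_n=c/(n+\theta)$, where $\theta$ is a positive integer and $0<c<1+\theta$. Then $Q_n$ is of exact order $n^{-c}$, and

$$\frac{w_{n+1}}{w_n}=\frac{n+\theta}{n+1+\theta-c}.$$

If two subset sums coincide, then $\sum_{i=m}^M\epsilon_iw_i=0$ for some $M>m$, with $\epsilon_i\in\{0,\pm1\}$ and $\epsilon_m\ne0$. Dividing by $w_m$ and clearing denominators gives

$$\sum_{i=m}^M\epsilon_i\prod_{j=m}^{i-1}(j+\theta)\prod_{j=i}^{M-1}(j+1+\theta-c)=0.$$

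This is a polynomial equation in $c$ with integer coefficients and leading coefficient $\pm1$. So $c$ is an algebraic integer. Theorems 1 and 3 now give:

- $\mathcal T=\mathcal E\ne\sigma(\mu)$ if $c\le1/2$ and $c$ is not an algebraic integer. This covers every rational $c\le1/2$ and every $\alpha$.
- $\mathcal T=\sigma(\mu)\ne\mathcal E$ if $c>1/2$ and $\alpha$ has finite range, or if $c>1$.

**Example 2.** In ([3] Example 3), the gains are given by $1-\gamma_{n+1}=\exp\{-(\theta+n)^{-2}\}$ with $\theta>0$. Here $\inf Q_n>0$. Suppose $\theta$ is algebraic. Then $1/Q_n=e^{z_n}$, where $0=z_0<z_1<\cdots$ are algebraic. By the Lindemann–Weierstrass theorem, exponentials of distinct algebraic numbers are linearly independent over $\mathbb Q$. Hence so are the numbers $w_n=e^{z_n}-e^{z_{n-1}}$, and

$$\mathcal T=\mathcal E\ne\sigma(\mu).$$

By contrast, the sequences of ([3] Example 1) satisfy (3) with $b=c=1$. They have $\mathcal T=\sigma(\mu)$ whenever $\alpha$ has finite range, whether or not they are exchangeable.

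**Example 3.** The condition on $\gamma_n^*$ cannot be dropped from Theorem 2. Let $S=\{0,1\}$, $\alpha=\delta$ and $\nu$ uniform. Divide time into stages $j=1,2,\dots$. Stage $j$ has $2^j$ steps with gains

$$\frac1{2^j+1},\ \frac1{2^j+2},\ \dots,\ \frac1{2^{j+1}},$$

followed by $L_j=j^24^j$ steps with gain $1/L_j$. Let $n_j$ be the number of steps before stage $j$.

During stage $j$, $\gamma_n\le2^{-j}$ and $v_n$ is of exact order $2^{-j}$. Hence $\gamma_n=O(v_n)$, which implies the hypotheses of the theorem in [3]. Also $\gamma_n=O(n^{-1/2}\log n)$. Since $Q_{n_j}\le(2e)^{1-j}$ and $2e>4$, we even have $\sum Q_n<\infty$.

Write $p_n=a_n\{1\}$. A step with gain $1/(M+1)$ satisfies $(M+1)p_{n+1}=Mp_n+X_{n+1}$. Thus $2^{j+1}p_{n_j+2^j}-2^jp_{n_j}$ is an integer. It follows that $U_j=\exp(2\pi\mathrm i\,2^jp_{n_j})$ satisfies

$$U_{j+1}=U_je^{2\pi\mathrm iG_j},\qquad G_j=2^{j+1}\big(p_{n_{j+1}}-p_{n_j+2^j}\big).$$

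The $G_j$ are martingale differences with conditional variances at most $4^j/L_j=j^{-2}$. So $U_j$ converges a.s. to some $U$, and

$$E\big(|U-U_j|^2\mid\mathcal F_{n_j}\big)\le4\pi^2\sum_{l\ge j}l^{-2}.\tag{16}$$

Changing the first $n$ observations moves $p_{n_j}$ by at most $Q_{n_j}/Q_n$, and $2^jQ_{n_j}\to0$. Therefore $U$ is $\mathcal T$-measurable.

We show that $U$ is not a function of $\mu$ on $H$. For large $j$, let $l$ be the least integer such that

$$\Delta:=1-(1-1/L_{j-1})^l\ge2^{-j-1}.$$

Then $l\le L_{j-1}$ and $2^j\Delta\to1/2$. As in Lemma 4(b), choose a history of length $n_j-l$ with $p_{n_j-l}=1/2+o(1)$. Extend it once by $l$ ones and once by $l$ zeros. Both extensions have positive probability. Their values of $p_{n_j}$ differ by $\Delta$, so their values of $U_j$ are at distance $2-o(1)$.

Couple their futures by Lemma 3 with $\kappa=1/4$. By that lemma, (8) and (16), the following hold with probability tending to $1$: the two limits $\mu$ and $\mu'$ coincide, they have full support, and $U\ne U'$. Since $H$ contains the event that $\mu$ has full support, up to a null set, the conclusion of Theorem 2 fails.
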